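# Reward-Augmented DPO with a Gaussian Judge Faces a Square-Root Barrier Unless Its Goals Oscillate

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-augmented DPO (Zhang et al., 2025) turns each scored pair into two preference pairs, each conditioned on a goal derived from one score. Its guarantee decays as $N^{-1/2}$ in the number of pairs, with a coefficient exponential in the reward range $B$. We determine how far the choice of relabeling rule can lower this coefficient. We assume qualities in $[0,1]$, Gaussian judge noise of size $\tau$, a realizable class of at most $2^d$ quality functions, and density-ratio coverage $C\ge3$. The learner sees the data through the DPO loss, to finite precision. Consider rules that read only the score and whose goal likelihoods change direction at most $m\le c/\tau$ times as quality increases. For polynomially large $N$, their minimax suboptimality is
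$$\Theta\left(\sqrt{\frac{Cd}{N}}\cdot\sqrt{\frac{\tau}{m}}\cdot\log^{-3/4}\frac{e}{m\tau}\right).$$
Goals that describe a target score have $m=1$. Up to logarithms they cannot beat $\sqrt\tau$, although the scores support $\tau$. An order-optimal rule for $m=1$ replaces half of the scores with random numbers. Reaching $\tau$ requires $m$ of order $1/\tau$, and the trailing digits of the score achieve it. For the original rule and large $N$, the worst-case coefficient is $e^{B/8}$ up to polynomial factors.

## 1 Introduction

Preference datasets built from AI feedback usually contain a numerical score for each response. Direct Preference Optimization (DPO; Rafailov et al., 2023) uses only the order of the two scores. Zhang et al. (2025) proposed to recover the rest without changing the loss. Each response is declared the winner of its pair under a goal equal to its own score, and DPO is run on the resulting goal-conditioned pairs. They report large empirical gains and prove a suboptimality bound of order $e^{2B}/\sqrt N$, up to coverage and complexity terms.

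Their theoretical algorithm accepts any goal labeling distribution as an input, but their analysis does not say which one to use. A well-chosen rule might remove the exponential factor. It might even make DPO as accurate as regression on the scores, in which case nothing would be lost by treating scores as preferences.

We settle both questions for a judge with Gaussian noise of size $\tau$. This is a natural test case, because it makes their Bradley–Terry model with a squared-distance reward exactly correct. We show that a change of rule removes the exponential factor. We also show that no rule whose goals describe a target quality matches regression. The error of such a rule scales at best as $\sqrt\tau$, up to logarithms, while the optimal scaling is $\tau$. On our hard instances, the preference bit alone already achieves $\sqrt\tau$.

The governing quantity is the number of times the likelihood of a goal can turn as the quality increases. We find the tight rate for every number of turns up to order $1/\tau$, including its logarithmic factor. The lower bound is over all rules with that many turns, on arbitrary goal spaces. The upper bound holds for every finite realizable class and every pair distribution with bounded coverage.

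The main result concerns learners that access the data through the DPO loss on the realizable class and its convex hull. Some such restriction is necessary, since a learner that reads the scores directly can do better. For large $N$, the lower bound also holds for the exact algorithm of Zhang et al., with any hyperparameters.

## 2 Background

**Scored preference data.** A response $y$ to a prompt $x$ has an unknown quality $r(x,y)\in[0,1]$. The function $r$ lies in a known class $\mathcal F$ with $|\mathcal F|\le2^d$. We observe $N$ independent triples $(x,y,y')\sim\mu$, with scores
$$s=r(x,y)+\tau Z,\qquad s'=r(x,y')+\tau Z',$$
where $Z,Z'$ are independent standard normal variables. For test prompts drawn from $d_0$, set
$$J_f(\pi)=\mathbb E_{x\sim d_0,\,y\sim\pi(\cdot|x)}f(x,y),\qquad \mathrm{Gap}(\pi)=J_r(\pi^\star)-J_r(\pi),$$
where $\pi^\star$ maximizes $J_r$. Coverage means that $d_0\otimes\pi^\star\otimes\pi_{\rm sft}\le C\mu$ for a known baseline $\pi_{\rm sft}$. Zhang et al. note that this density ratio bounds their coverage coefficient.

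**Reward augmentation.** A *rule* is a Markov kernel $K$ from scores to goals. It draws $g\sim K(\cdot|s)$ and $g'\sim K(\cdot|s')$ independently, and records $y\succ y'$ under $g$ and $y'\succ y$ under $g'$. The *original rule* takes $g=s$.

Let $P_u$ be the law of the goal of a response of quality $u$, and let $p_u$ be its density. Take one of the two records of a pair with qualities $u,v$ at random. Given its goal $g$, the first response is the winner with probability $p_u(g)/(p_u(g)+p_v(g))$. The records therefore follow the Bradley–Terry model with reward $R_r$, where
$$R_f(x,y,g)=\log p_{f(x,y)}(g).$$
For the original rule, $R_r=-(g-r)^2/(2\tau^2)$ up to a constant. After rescaling the scores, this is the reward of Zhang et al. Its range over $g,r\in[0,1]$ is $B=1/(2\tau^2)$.

**Direct alignment.** With $\sigma$ the logistic function, the summed DPO loss of the policy $\pi_R\propto\pi_{\rm ref}\,e^{R/\beta}$ is
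$$\mathcal L(R)=-\sum_{\text{records}}\log\sigma\big(R(x,y_w,g)-R(x,y_l,g)\big).$$
Let $\mathcal R$ be the convex hull of $\{R_f:f\in\mathcal F\}$. A *loss-based learner with tolerance $\xi$* is any randomized map from a function $\widetilde{\mathcal L}$ on $\mathcal R$ to a policy. The function $\widetilde{\mathcal L}$ is within $\xi$ of $\mathcal L$ everywhere, up to an additive constant. The learner is judged on the worst such input, whose choice may be randomized and may depend on $r$.

This definition allows any data-independent regularizer and any form of pessimism based on the loss. A tolerance of $\xi$ in the summed loss is a tolerance of $\xi/(2N)$ in the average loss.

## 3 The Shape of the Goals Limits What DPO Learns from Scores

This section gives intuition. The proofs are in Appendix A.

### 3.1 Limitations of Goals That Describe a Target

**Separated Pairs Carry Almost No Information.** Consider Table 1, which follows the three-response example of Zhang et al. The learner must rank $y_+$ and $y_-$, but each is compared only with $y_0$.

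| response | $y_+$ | $y_-$ | $y_0$ |
|---|---|---|---|
| quality | $u+\theta\epsilon$ | $u-\theta\epsilon$ | $v$ |
| compared with | $y_0$ | $y_0$ | |

*Table 1. The sign $\theta$ is unknown.*

The curvature of the expected DPO loss in $u$ is
$$I(u,v)=\int\frac{p_up_v}{p_u+p_v}\,(\partial_u\log p_u)^2 .$$
A goal contributes only if both responses could have produced it. Under the original rule, this overlap is about $\exp(-(u-v)^2/(8\tau^2))$.

**A Goal with Few Turns Has Little Slope to Offer.** Say that a rule *has $m$ turns* if, for every goal $g$, the interval $[0,1]$ splits into at most $m+1$ intervals on which $u\mapsto p_u(g)$ is monotone. Exact scores, rounded scores, scores with added Gaussian noise, and threshold statements all have one turn. So does every rule whose reward is single-peaked in quality.

On average over $v$, the overlap caps the weight of a goal at its mean likelihood. A function with $m$ turns crosses each level at most $m+1$ times. Together these facts limit the average curvature to about $m/\tau$, whereas a score carries information $1/\tau^2$.

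### 3.2 Random and Periodic Goals Restore the Overlap

Suppose half of the goals are replaced by uniform random numbers. Then every response produces every goal with density bounded below. The Gaussian peak exceeds this floor on a window of width $\tau\sqrt{\log(1/\tau)}$, where the squared slope of $\log p_u$ is about $\tau^{-2}\log(1/\tau)$. Every pair now has curvature of order $\tau^{-1}\log^{3/2}(1/\tau)$. Reducing the score modulo a period of order $1/m$ raises the floor, which multiplies the curvature by about $m$.

## 4 Method

The rule $K_m$ has three steps.

1. Choose a period $\rho\in\{4,\,4/m\}$ by a fair coin.
2. With probability $1/2$, set $z=s\bmod\rho$. Otherwise draw $z$ uniformly from $\mathbb R/\rho\mathbb Z$.
3. Output the goal $g=(\rho,z)$.

For $m=1$, the goal is either a random number or the score itself, apart from an exponentially rare wraparound.

Following Liu et al. (2024), we use the pessimistic learner
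$$\widehat\pi\in\arg\max_\pi\min_{f\in\mathcal F}\Big\{\eta\big(J_f(\pi)-J_f(\pi_{\rm sft})\big)+\widetilde{\mathcal L}(R_f)\Big\}.\tag{1}$$
Write
$$L_m=1+\log\frac1{m\tau},\qquad \mathcal I_m=\frac m\tau\,L_m^{3/2}.$$

**Theorem 1 (Informal version).** *Let $m\tau$ be at most a small absolute constant, let $C\ge3$, and let $0<\xi\le d$. Suppose $N\ge c\,Cd\,(d/\xi)^6\tau^{-6}$ for a large absolute constant $c$. Over all rules with $m$ turns and all loss-based learners with tolerance $\xi$, the smallest worst-case expected gap is*
$$\Theta\left(\sqrt{\frac{Cd}{N\,\mathcal I_m}}\right).$$
*It is attained by $K_m$ together with (1).*

The formal statements are Theorems A.1 and A.2. The lower bound must account for the fact that each pair yields exactly one win for each response. This makes the gradient variance $V$ smaller than the curvature $I$, so the relevant quantity is $I^2/V$. The upper bound must recover differences of qualities even when the qualities themselves are poorly determined. We do this by Fourier analysis and an identity for power sums.

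## 5 Related Work

**Alignment with Scores.** The closest work is Zhang et al. (2025), whose analysis builds on Liu et al. (2024). They give an upper bound that does not distinguish between labeling distributions, and no lower bound. Fisch et al. (2024) and Viano et al. (2026) use scores by changing the loss. For Gaussian rating gaps of variance $\mathbb V$, Viano et al. obtain a coefficient of order at most $\sqrt{R_{\max}^2+\mathbb V}$, up to logarithms. We keep the DPO loss, and our tight leading coefficient vanishes with the noise.

**Contrastive Estimation.** The log-likelihood form of $R_r$ is the standard optimum of a ranking contrastive loss (Ma and Collins, 2018; Eysenbach et al., 2022). The overlap weight appears in Bennett (1976), and the variance correction is familiar from case-control sampling (Prentice and Pyke, 1979). Rhodes et al. (2020) and Srivastava et al. (2023) bridge separated distributions with auxiliary ones. Chehab et al. (2022) optimize the noise distribution in noise-contrastive estimation. Random goals appear in Andrychowicz et al. (2017), and defensive mixtures in Hesterberg (1995). Our problem differs in that one channel, chosen without knowing either quality, must serve both responses.

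**Estimation through Restricted Channels.** The factor $m/\tau$ has a counterpart in non-adaptive one-bit mean estimation. There, queries with few intervals are inefficient and oscillating queries help (Kipnis and Duchi, 2019; Cai and Wei, 2024; Lau and Scarlett, 2025, 2026). Related effects are known for neural tuning curves, including the advantage of periodic codes (Mathis et al., 2012) and a width exponent $k-2$ in $k$ dimensions (Zhang and Sejnowski, 1999). The one-bit lower bounds rest on information destroyed by the channel. They do not apply here, since a one-turn goal can retain the entire score. In our setting the information is lost in the pairwise loss.

## 6 Consequences

Table 2 collects the worst-case coefficients of $\sqrt{Cd/N}$, up to constants, for small $\tau$ and large $N$.

| Rule | Learner | Coefficient |
|---|---|---|
| original | loss-based | between $\tau^2e^{B/8}$ and $\tau^{-1/2}e^{B/8}$ |
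| best with one turn | loss-based | $\sqrt\tau\,\log^{-3/4}(1/\tau)$ |
| best with $m\le c/\tau$ turns | loss-based | $\sqrt{\tau/m}\;L_m^{-3/4}$ |
| unrestricted | any | $\tau$ |

*Table 2. Summary of Theorems A.1–A.3 and Proposition A.4.*

**The Exponential Factor Comes from the Rule.** For the original rule, the counterpart of the factor $e^{2B}$ has exact exponent $B/8$ in our model (Theorem A.3). Randomizing half of the goals removes it.

**One-Turn Goals Add Little to the Preference Bit.** Our main hard family has independent uniform base qualities. On this family, a vote that uses only the bits $\mathbf 1\{s>s'\}$ has coefficient $O(\sqrt\tau)$ (Proposition A.4). The original rule improves on this by at most a constant. Any one-turn rule improves on it by at most a factor of order $\log^{3/4}(1/\tau)$.

**Matching the Scores Requires Oscillation.** For $m\le1/\tau$, we have $\mathcal I_m\asymp\tau^{-2}$ exactly when $m\asymp1/\tau$. At that point, half of the goals of $K_m$ keep only the trailing digits of the score or of a random substitute.

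**With Several Attributes, a Better Judge Can Hurt.** Zhang et al. also condition on five attribute scores at once. With $k$ independent uniform attributes, the original rule has coefficient $\Omega_k(\tau^{1-k/2})$ (Theorem A.3). For $k\ge3$, this diverges as the judge becomes more accurate.

## 7 Conclusion

For a Gaussian judge and loss-based learners, the number of turns of the goals determines the best large-sample accuracy of reward-augmented DPO. Goals that describe a target stop at the square root of the judge noise, up to logarithms, and periodic goals close the gap. We do not treat other noise laws, deliberately misspecified reward classes, or rules that consult a pilot estimate of the quality. We have not tested the new rules on language models.

## Impact Statement

This work is theoretical and introduces no models or datasets.

## A Theory

### A.1 Concepts

The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants. Integrals over goals are taken against a dominating measure. With $P_0$ as that measure,
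$$p_u(g)=\mathbb E_{s\sim\mathcal N(0,\tau^2)}\big[e^{(us-u^2/2)/\tau^2}\,\big|\,g\big].$$
After discarding a null set of goals, this is positive, finite and analytic in $u$. Changing the dominating measure multiplies $p_u(g)$ by a factor free of $u$, which affects nothing below.

Put $h_u=\partial_u\log p_u$ and $\dot h_u=\partial_uh_u$. For a pair of qualities $(u,v)$, define
$$q_u=\frac{p_u}{p_u+p_v},\qquad w=p_u(1-q_u)=p_vq_u,$$
$$I=\int wh_u^2,\qquad b=\int wh_u,\qquad T=\int w|h_u|.$$
For independent $g\sim P_u$ and $g'\sim P_v$, the negative derivative of the pair's loss in $u$ is
$$S=(1-q_u(g))h_u(g)-q_u(g')h_u(g').$$
Both terms have mean $b$, and their second moments sum to $I$. Hence $\mathbb ES=0$. Using $b^2\le I\int w$, we get
$$V:=\operatorname{Var}S=I-2b^2\ \ge\ \Big(1-2\int w\Big)I=\frac I2\int\frac{(p_u-p_v)^2}{p_u+p_v}.\tag{2}$$

### A.2 Theoretical Formulation

**Hard families.** Fix $C\ge3$, $\epsilon>0$, and a law $\Gamma$ on pairs $(u,v)$ with $\Gamma(u\ge v)\ge1/2$. A test prompt is $x=(j,u,v)$, where $j$ is uniform on $\{1,\dots,d\}$ and $(u,v)\sim\Gamma$. The responses are $\zeta\in\{+1,-1,0\}$. For $\theta\in\{\pm1\}^d$, let
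$$r_\theta(x,\pm1)=u\pm\theta_j\epsilon,\qquad r_\theta(x,0)=v,\qquad\mathcal F=\{r_\theta\}.$$
The baseline $\pi_{\rm sft}$ always plays $0$, and $\pi_{\rm ref}$ is uniform.

With probability $3/C$, the distribution $\mu$ draws $x\sim d_0$, a uniform response $y=\zeta$, and $y'=0$. Otherwise it draws a dummy prompt on which all qualities vanish. Every policy is then covered with constant $C$.

The *uniform family* takes $u,v$ independent and uniform on $[1/4,3/4]$. We call the prompts with index $j$ *block $j$*. The expected number of pairs in a block is $n=3N/(Cd)$.

**Learning settings.** We prove lower bounds in three settings.

- **(a)** The policy comes from any loss-based learner with tolerance $\xi\in(0,d]$.
- **(b)** The policy comes from Algorithm 1 of Zhang et al., solved exactly. It is $\pi_{\widehat R}(\cdot|x,g^\star)$, where $\widehat R\in\mathcal R$ minimizes
$$\frac{\mathcal L(R)}{2N}-\eta\beta\,\mathbb E_{x\sim d_0,\,y\sim\pi_{\rm sft}}\log\pi_R(y|x,g^\star).$$
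The goal $g^\star$, $\beta>0$ and $\eta\ge0$ are arbitrary but do not depend on the sample.
- **(c)** The policy is any function of $2N$ independent comparisons. Their pairs and goals are distributed as in the augmented data at $\epsilon=0$. Their winners follow the Bradley–Terry model with reward $R_{r_\theta}$.

Setting (c) limits any guarantee, for any loss, that relies only on Bradley–Terry labels and treats the goals as fixed covariates.

### A.3 Assumptions for Theoretical Analysis

Throughout, $0<\tau\le1/2$, $d\ge1$ is an integer, and the response set is finite. The scores are Gaussian, $r\in\mathcal F$, and the coverage condition holds, as in Section 2. The learner knows $\tau$ and the rule. In the lower bounds it also knows the whole family except $\theta$.

### A.4 Theoretical Results

**Theorem A.1 (Lower bound).** *There are absolute constants $c_1,c_2>0$ with the following property. Let $1\le m\le1/\tau$, and take the uniform family with $\epsilon=c_1\sqrt{Cd/(N\mathcal I_m)}$. For every rule with $m$ turns,*
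$$\max_\theta\mathbb E\,\mathrm{Gap}(\widehat\pi)\ge\epsilon/16 .$$
*This holds in setting (a) if $N\ge c_2Cd(d/\xi)^6\tau^{-3}$, and in setting (c) if $N\ge c_2Cd\,\tau^{-3}$. It holds in setting (b) once $N$ exceeds a threshold depending only on the rule, $\tau$, $C$ and $d$.*

**Theorem A.2 (Upper bound).** *There is an absolute constant $c_0>0$ such that, if $m\tau\le c_0$, the rule $K_m$ has $m$ turns and the following holds. For a suitable $\eta=\eta(N,C,d,m,\tau)$ and every $\xi\le d$, the learner (1) satisfies, on every instance,*
$$\mathbb E\,\mathrm{Gap}(\widehat\pi)\lesssim\sqrt{\frac{Cd}{N\mathcal I_m}}+\frac{Cd}{N\tau^2}.$$

Since $\mathcal I_m\le2\tau^{-2}$, the first term dominates, up to a constant, when $N\ge Cd\,\tau^{-6}$. The two theorems therefore give Theorem 1.

**Theorem A.3 (The original rule).** *Let $g=s$ and $B=1/(2\tau^2)$.*

1. *On every instance, (1) with a suitable $\eta$ and $\xi\le d$ has expected gap $\lesssim\tau^{-1/2}e^{B/8}\sqrt{Cd/N}$.*
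2. *In each of settings (a)–(c), for all sufficiently large $N$, some hard family forces expected gap $\gtrsim\tau^2e^{B/8}\sqrt{Cd/N}$.*
3. *Let qualities lie in $[0,1]^k$, with score noise $\mathcal N(0,\tau^2I_k)$ and the score vector as the goal. Value policies by the first attribute. In each of settings (a)–(c), for all sufficiently large $N$, a hard family with $u,v$ independent and uniform on $[1/4,3/4]^k$ forces expected gap at least $c(k)\,\tau^{1-k/2}\sqrt{Cd/N}$, where $c(k)>0$.*

**Proposition A.4 (Benchmarks).** *On the uniform family:*

1. *If $N\ge Cd$, then for some $\epsilon$ every algorithm, even one that sees all scores, has worst-case expected gap $\gtrsim\tau\sqrt{Cd/N}$.*
2. *For every $\epsilon\le\min(\tau,1/4)$, an algorithm that sees only the pairs and the bits $\mathbf 1\{s>s'\}$ has expected gap $\lesssim\sqrt{\tau Cd/N}$.*

### A.5 Proof of Theorem A.1

Write $\mathsf I=\frac23\mathbb E_\Gamma I$ and $\mathsf V=\frac23\mathbb E_\Gamma V$. We first show that $\mathsf I^2\lesssim\mathcal I_m\mathsf V$. We then convert this inequality into a bound on the gap. Abbreviate $L=L_m$.

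**Counting level crossings.** We claim that on the uniform family,
$$\mathbb E_\Gamma T\le5mL.\tag{3}$$
Let $\bar p=\mathbb E_vp_v$ and $M=1/(m\tau)$. By concavity, $\mathbb E_vw\le\min(p_u,\bar p)$.

Fix $g$ and an interval on which $u\mapsto p_u(g)$ is monotone. The substitution $z=p_u(g)$ gives
$$\int\mathbf 1\{p_u\le M\bar p\}\min(p_u,\bar p)\,|h_u|\,du\le\int_0^{M\bar p}\min(1,\bar p/z)\,dz=\bar p\,L.$$
There are at most $2m$ such intervals, $u$ has density $2$, and $\bar p$ integrates to $1$. So the region $p_u\le M\bar p$ contributes at most $4mL$.

On the remaining region, $\min(p_u,\bar p)\le p_u/M$. By Lemma A.6, this region contributes at most $1/(M\tau)=m$. This proves (3).

**Comparing curvature with variance.** Put $U=(T\sqrt L+mL)/\tau$. We claim that for every $(u,v)$,
$$I^2\le864\,VU.\tag{4}$$
Write $h=h_u$ and $q=q_u$. In this step, expectations are under $P_u$.

By Lemma A.6, the event $|h|>2\sqrt L/\tau$ has probability at most $\sqrt2e^{-L}\le m\tau$. Splitting the integral on this event and using the same lemma,
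$$I\le2T\sqrt L/\tau+4mL/\tau\le4U.$$
If $b^2\le64V$, then $I=V+2b^2\le129V$, and (4) follows.

Suppose instead that $b^2>64V$. Let $A=\{q>3/4\}$, $\delta=P_u(A)$ and $\psi=(1-q)h$. The variable $\psi$ has mean $b$ and variance at most $V$. Since $\mathbb Eh=0$,
$$0=\mathbb E[h\mathbf 1_A]+\mathbb E\Big[\frac{\psi-b}{1-q}\mathbf 1_{A^c}\Big]+b\,\mathbb E\Big[\frac{\mathbf 1_{A^c}}{1-q}\Big].$$
Lemma A.6 and Cauchy–Schwarz give
$$|b|(1-\delta)\le4\sqrt V+2\delta\sqrt{\log(e/\delta)}/\tau.$$
Using $|b|\le1/\tau$ and $4\sqrt V<|b|/2$, we obtain $\delta>0$ and
$$|b|\le6\delta\sqrt{\log(e/\delta)}/\tau.\tag{5}$$

On $A$ we have $p_u-p_v>(p_u+p_v)/2$, so (2) gives $V\ge\delta I/8$. Also $I\le3b^2$. Hence $I^2\le24Vb^2/\delta$. We bound $b^2/\delta$ by (5).

- If $\delta\ge m\tau$, then $b^2/\delta\le6|b|\sqrt L/\tau\le6U$, since $|b|\le T$.
- If $\delta<m\tau$, then $b^2/\delta\le36\,\delta\log(e/\delta)/\tau^2\le36mL/\tau\le36U$.

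This proves (4). By (3), $\mathbb E_\Gamma U\le6\mathcal I_m$. Cauchy–Schwarz now yields
$$\mathsf I^2\le3456\,\mathcal I_m\mathsf V.\tag{6}$$

**Reduction to a Gaussian experiment.** The next statement applies to any rule and any hard family.

**Proposition A.5.** *Suppose $\mathsf I^2\le Q\mathsf V$ and $n\ge1$. Set $\epsilon=(4nQ)^{-1/2}$ and $\lambda=\epsilon n^{1/3}/\tau$, and suppose all qualities lie in $[0,1]$. For a small absolute constant $c$, the bound $\max_\theta\mathbb E\,\mathrm{Gap}\ge\epsilon/16$ holds:*

- *in setting (a), if $\lambda\le c\,\xi/d$;*
- *in setting (b), if $\mathsf V>0$ and $N$ is sufficiently large;*
- *in setting (c), if $\lambda\le c$.*

*Proof.* In every case we may assume $\lambda\le1$, so that $\epsilon\le\tau$.

*Step 1: the testing problem.* When $u\ge v$, every response other than $\theta_j$ loses at least $\epsilon$. It therefore suffices to show, for each $x$ and a uniformly random $\theta$, that
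$$\mathbb E\,\widehat\pi(\theta_j|x)\le7/8.\tag{7}$$

*Step 2: expansion of the loss.* The reward $R_{r_\theta}$ is affine in $\theta$. Hence $\mathcal R=\{R_t:t\in[-1,1]^d\}$, where for $\zeta=\pm1$,
$$R_t(x,\zeta,\cdot)=\tfrac{1+\zeta t_j}2\log p_{u+\epsilon}+\tfrac{1-\zeta t_j}2\log p_{u-\epsilon}.$$
The loss is a constant plus $\sum_j\mathcal L_j(t_j)$.

Consider one pair in block $j$, and write $t$ for $t_j$. Let
$$\bar h=\frac1{2\epsilon}\int_{-\epsilon}^\epsilon h_{u+\alpha}\,d\alpha,\qquad\tilde q_t=\sigma\big(R_t(x,\zeta,\cdot)-\log p_v\big).$$
The derivative of the pair's loss in $t$ is $-\epsilon X_t$, where
$$X_t=\zeta\big[(1-\tilde q_t(g))\bar h(g)-\tilde q_t(g')\bar h(g')\big].$$
Let $Y=\zeta S$. For $|\alpha|\le\epsilon$, let $\mathbb E_\alpha$ average over the pair when the responses $\zeta=\pm1$ have quality $u+\zeta\alpha$. The true value of $\alpha$ is $\theta_j\epsilon$. We claim that under each $\mathbb E_\alpha$,
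$$\|Y\|_3\lesssim1/\tau,\qquad\|X_t-Y\|_2\lesssim\epsilon/\tau^2.\tag{8}$$

The first bound follows from Lemma A.6 and $p_vq_u\le p_u$. For the second, let $H$ and $H'$ be the averages of $|h_a|$ and $|\dot h_a|$ over $a\in[u-\epsilon,u+\epsilon]$. Let $\bar q=\max(q_{u-\epsilon},q_u,q_{u+\epsilon})$.

The logits of $\tilde q_t$ and $q_u$ differ by at most $2\epsilon H$, and both probabilities are at most $\bar q$. Since $\sigma'\le\sigma$, we get $|\tilde q_t-q_u|\le2\epsilon H\bar q$. Also $|\bar h-h_u|\le2\epsilon H'$. Thus
$$|X_t-Y|\le\Psi(g)+\bar q(g')\Psi(g'),\qquad\Psi=2\epsilon(H^2+H').$$
Now use $p_v\bar q\le p_{u-\epsilon}+p_u+p_{u+\epsilon}$, Minkowski's inequality and Lemma A.6 to obtain (8).

The first two derivatives of $\mathbb E_\alpha F$ in $\alpha$ are $\mathbb E_\alpha[F\zeta h]$ and $\mathbb E_\alpha[F\zeta^2(h^2+\dot h)]$, with $h=h_{u+\zeta\alpha}(g)$. Moreover $\mathbb E_0Y=0$, $\mathbb E_0Y^2=\mathsf V$ and $\mathbb E_0[Y\zeta h]=\mathsf I$. Hölder's inequality and (8) give
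$$\begin{aligned}\mathbb E_\alpha Y&=\alpha\mathsf I+O(\epsilon^2/\tau^3),\\ \operatorname{Var}_\alpha Y&=\mathsf V+O(\epsilon/\tau^3),\\ \mathbb E_\alpha[X_t-Y]&=\mathbb E_0[X_t-Y]+O(\epsilon^2/\tau^3).\end{aligned}\tag{9}$$

*Step 3: coupling.* Condition on the block sizes $n_1,\dots,n_d$, whose law does not depend on $\theta$. The blocks are then independent. Put $\lambda_j=\epsilon n_j^{1/3}/\tau$.

By Lemma A.7, (8) and (9), we can couple the sum $\epsilon\sum_iY_i$ over block $j$ with a variable
$$G_j\sim\mathcal N\big(\theta_jn_j\epsilon^2\mathsf I,\ n_j\epsilon^2\mathsf V\big),$$
independently across blocks. The expected distance is $O(\lambda_j+\lambda_j^{3/2}+\lambda_j^3)$. The three terms come from the normal approximation, the variance error and the mean error, respectively.

Let $\kappa(t)=\epsilon\,\mathbb E_0[X_t-Y]$, which does not depend on $\theta$. By (8) and (9), the sum $\epsilon\sum_i(X_{t,i}-Y_i)$ differs from $n_j\kappa(t)$ by $O(\lambda_j^2+\lambda_j^3)$ in $L^1$. Jensen's inequality gives $\mathbb E\lambda_j^p\le\lambda^p$ for $0<p\le3$. Therefore, for every $t$,
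$$\mathbb E\big|\mathcal L_j'(t)+G_j+n_j\kappa(t)\big|\lesssim\lambda.\tag{10}$$

Flipping $\theta_j$ changes the law of $(n_i,G_i)_{i\le d}$ in total variation by at most
$$\mathbb E\big[\epsilon\sqrt{n_j}\big]\,\mathsf I/\sqrt{\mathsf V}\le\epsilon\sqrt{nQ}=1/2.\tag{11}$$
If $\mathsf V=0$, then $\mathsf I=0$ and the law does not change.

*Step 4: setting (a).* Define
$$\mathcal L^\circ(t)=-\sum_j\Big(t_jG_j+n_j\int_0^{t_j}\kappa\Big).$$
Integrating (10) gives
$$\mathbb E\sup_t\big|\mathcal L(R_t)-\mathcal L(R_0)-\mathcal L^\circ(t)\big|\lesssim d\lambda.$$
By Markov's inequality, $\mathcal L^\circ$ is an admissible input with probability at least $7/8$. Give the learner $\mathcal L^\circ$ on this event and $\mathcal L$ otherwise. A learner that always received $\mathcal L^\circ$ would have $\mathbb E\,\widehat\pi(\theta_j|x)\le3/4$, by (11). This proves (7).

*Step 5: setting (b).* The objective is a constant plus a positive multiple of $\sum_jF_j(t_j)$, where $F_j=\mathcal L_j+\Omega_j$. Here $\Omega_j$ is an average of log-sum-exp functions, so it is deterministic, differentiable and convex. For $t\in[-1,1)$, convexity gives
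$$\{F_j'(t)<0\}\subseteq\{\widehat t_j>t\}\subseteq\{F_j'(t)\le0\}.$$
As $N\to\infty$, we have $\lambda\to0$, and the conditional variance of $G_j$ tends in probability to $\mathsf V/(4Q)>0$. So (10) implies
$$\Pr(\widehat t_j>t)=\Pr\big(G_j+n_j\kappa(t)>\Omega_j'(t)\big)+o(1),$$
uniformly in $t$, $\theta$ and $\Omega_j$. By (11), flipping $\theta_j$ changes the distribution function of $\widehat t_j$ by at most $1/2+o(1)$.

The probability $\pi_{R_t}(+1|x,g^\star)$ has the form $1/(1+Ae^{-2at_j}+A'e^{-at_j})$ with $A,A'>0$. It is therefore monotone in $t_j$, and its mean also changes by at most $1/2+o(1)$. The left side of (7) is then at most $3/4+o(1)$.

*Step 6: setting (c).* For two Bernoulli laws, the sum of the two KL divergences equals the difference of the means times the difference of the logits. Averaging over the pair and the goal, flipping $\theta_j$ costs $\epsilon\,\mathbb E_0[X_{-1}-X_1]$ in this sum per comparison in block $j$.

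At the true parameter the two terms of $X_t$ have equal means, so $\mathbb E_{\pm\epsilon}X_{\pm1}=0$. Then (9) gives $\mathbb E_0X_{\pm1}=\mp\epsilon\mathsf I+O(\epsilon^2/\tau^3)$. Since $\mathsf V\le\mathsf I$, we also have $\mathsf I\le Q$.

The block has $2n$ comparisons on average, so the total is at most $4n\epsilon^2Q+O(\lambda^3)\le2$. By Pinsker's inequality, the total variation distance is at most $1/\sqrt2<3/4$. This gives (7). ∎

**Concluding the proof.** By (6), we may apply Proposition A.5 with $Q=3456\,\mathcal I_m\ge1/\tau$. Then
$$\lambda=(4\tau^2Q)^{-1/2}n^{-1/6}\le\tau^{-1/2}n^{-1/6}.$$
The stated sample sizes give the required bounds on $\lambda$, and they give $\epsilon\le1/4$.

It remains to treat $\mathsf V=0$ in setting (b). In that case $\mathsf I=0$, so by analyticity $P_u$ does not depend on $u$. The augmented data are then independent of $\theta$, and (7) is immediate. ∎

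### A.6 Proof of Theorem A.2

Suppose a pair has true qualities $(u,v)$ and a candidate $f$ assigns it $(a,a')$. Define
$$\chi=(a-a')-(u-v),\qquad\Delta=\log\frac{p_a}{p_{a'}}-\log\frac{p_u}{p_v},\qquad\mathcal H=\int w\min(\Delta^2,1).$$

**From separation to suboptimality.** We first show that, for any rule, the uniform inequality
$$\mathcal H\ge\min(Q\chi^2,\varkappa)\quad\text{for all }u,v,a,a'\in[0,1]\tag{12}$$
implies that (1), with a suitable $\eta$, satisfies
$$\mathbb E\,\mathrm{Gap}\le9\sqrt{\frac{Cd}{NQ}}+\frac{144\,Cd}{N\varkappa}.\tag{13}$$
The value $\varkappa=\infty$ is allowed.

Let $q=q_u$, $\tilde q=p_a/(p_a+p_{a'})$ and $\mathcal A=\sqrt{q\tilde q}+\sqrt{(1-q)(1-\tilde q)}$. Direct calculation gives
$$1-\mathcal A^2=\frac{q(1-q)(e^{\Delta/2}-1)^2}{1-q+qe^\Delta}\ge\tfrac19\,q(1-q)\min(\Delta^2,1).$$
Let $\ell_f$ be the loss of the pair under $R_f$. The two goals are independent. By the AM–GM and Jensen inequalities,
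$$\mathbb E\,e^{(\ell_r-\ell_f)/2}=\int p_u\sqrt{\frac{\tilde q}q}\cdot\int p_v\sqrt{\frac{1-\tilde q}{1-q}}\le\Big(\int\frac{p_u+p_v}2\,\mathcal A\Big)^2\le1-\frac{\mathcal H}{18}.$$
Put $\mathcal H_f=\mathbb E_\mu\mathcal H$ and
$$W=\max_f\big\{N\mathcal H_f/9-\mathcal L(R_f)+\mathcal L(R_r)\big\}.$$
Then $\mathbb Ee^{W/2}\le2^d$, so $\mathbb EW\le2d$.

Write $A_f(\pi)=J_f(\pi)-J_f(\pi_{\rm sft})$. The definition (1) implies
$$\eta A_r(\widehat\pi)+\widetilde{\mathcal L}(R_r)\ge\min_f\big\{\eta A_f(\pi^\star)+\widetilde{\mathcal L}(R_f)\big\}.$$
Consequently,
$$\mathrm{Gap}\le\max_f\Big\{A_r(\pi^\star)-A_f(\pi^\star)-\frac{N\mathcal H_f}{9\eta}\Big\}+\frac{W+2\xi}\eta.$$
Since $|\chi|\le2$, (12) gives $|\chi|\le\sqrt{\mathcal H/Q}+2\mathcal H/\varkappa$. Coverage and Jensen's inequality then give
$$A_r(\pi^\star)-A_f(\pi^\star)\le\sqrt{C\mathcal H_f/Q}+2C\mathcal H_f/\varkappa.$$
Choose $1/\eta=\sqrt{C/(NQd)}+36C/(N\varkappa)$. Half of the penalty $N\mathcal H_f/(9\eta)$ absorbs the linear term. The other half bounds the maximum by $9C\eta/(2NQ)$. Adding $4d/\eta$ proves (13).

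**Separation for $K_m$.** Let $\varphi_\gamma$ be the $\mathcal N(0,\gamma^2)$ density wrapped on $\mathbb R/\mathbb Z$. Relative to a fair $\rho$ and a uniform $z$,
$$p_u(\rho,z)=\tfrac12+\tfrac12\,\varphi_{\tau/\rho}\big((z-u)/\rho\big).$$
The wrapped normal density is even and decreases on $[0,1/2]$, by the Jacobi triple product formula. The turning points in $u$ are therefore $\rho/2\ge2/m$ apart, so $K_m$ has $m$ turns.

We have $w\ge1/4$, and each period has probability at least $1/2$. Apply Lemma A.8 with $\gamma=\tau/\rho$.

- If $|\chi|\le2/m$, the period $4/m$ gives $\mathcal H\gtrsim\min(\mathcal I_m\chi^2,\tau^2)$.
- If $|\chi|>2/m\ge2\tau$, the period $4$ gives $\mathcal H\gtrsim\min(\chi^2/\tau,\tau^2)\gtrsim\tau^2$.

So (12) holds with $Q\asymp\mathcal I_m$ and $\varkappa\asymp\tau^2$. The bound (13) completes the proof. ∎

### A.7 Proofs of Theorem A.3 and Proposition A.4

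**Theorem A.3, part 1.** Here $\Delta(g)$ is affine with slope $\chi/\tau^2$. On the interval $|g-(u+v)/2|\le\tau^2$, we have $w\gtrsim\tau^{-1}e^{-1/(8\tau^2)}$. On at least half of this interval, $|\Delta|\ge|\chi|/2$. Thus (12) holds with $Q\asymp\tau e^{-B/4}$ and $\varkappa=\infty$. Apply (13).

**Theorem A.3, parts 2 and 3.** In dimension $k$, let the hard family perturb only the first attribute, and read $u\ge v$ in that attribute. The other coordinates of the score act as extra randomness in the rule. Lemma A.6 and Proposition A.5 therefore apply without change.

Put $z=\|u-v\|/\tau$. We have $w\le\frac12\sqrt{p_up_v}$. The function $\sqrt{p_up_v}$ is $e^{-z^2/8}$ times the $\mathcal N((u+v)/2,\tau^2I_k)$ density. Hence
$$2\int w\le e^{-z^2/8},\qquad I\le U':=\tau^{-2}(1+z^2)e^{-z^2/8}.$$
If $z\ge1$, then (2) gives $I\le9V$. If $z<1$, then $I=\operatorname{Cov}_{P_u}(h_u,(1-q_u)h_u)$ gives $I^2\le V/\tau^2$. In both cases $I^2\le9VU'$ and $V>0$. So Proposition A.5 applies with any $Q\ge9\,\mathbb E_\Gamma U'$.

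For part 2, let $\Gamma$ be the point mass at $(1-\tau^2,0)$. Then $U'\lesssim\tau^{-4}e^{-B/4}$. For part 3,
$$\mathbb E_\Gamma U'\le2^k\tau^{k-2}\int_{\mathbb R^k}(1+\|z\|^2)e^{-\|z\|^2/8}\,dz.$$
In both cases $\epsilon\to0$ and $\lambda\to0$ as $N\to\infty$, so the remaining hypotheses hold for large $N$. ∎

**Proposition A.4.** For part 1, take $\epsilon=\tau/(2\sqrt n)$. Flipping $\theta_j$ changes the law of the full data by KL divergence $\frac23n(2\epsilon)^2/(2\tau^2)=1/3$. Pinsker's inequality gives (7).

For part 2, estimate $\theta_j$ by the sign of
$$M_j=\sum_{i\text{ in block }j}\zeta_i\,\mathbf 1\{|u_i-v_i|\le\tau\}\,\mathbf 1\{s_i>s_i'\},$$
and act greedily for the estimate. The event $|u-v|\le\tau$ has probability between $2\tau$ and $4\tau$. On this event, the win probabilities of $\zeta=\theta_j$ and $\zeta=-\theta_j$ differ by $\gtrsim\epsilon/\tau$. Thus $\theta_j\mathbb EM_j\gtrsim n\epsilon$ and $\operatorname{Var}M_j\le4n\tau$.

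By Markov's inequality, the sign is wrong with probability $\lesssim\sqrt{\tau/n}/\epsilon$. A wrong sign costs at most $2\epsilon$. ∎

### A.8 Technical Lemmas

**Lemma A.6 (Derivatives of the goal likelihood).** *For every rule, under $P_a$,*
$$\mathbb Eh_a=0,\qquad\mathbb Eh_a^2\le\tau^{-2},\qquad\mathbb E\,e^{\tau^2h_a^2/4}\le\sqrt2.$$
*If $P_a(A)\le\delta\le1$, then $\mathbb E[h_a^2\mathbf 1_A]\le4\delta\log(e/\delta)/\tau^2$. If $|a-a'|\le2\tau$ and $1\le l\le4$, then*
$$\|h_a\|_{L^l(P_{a'})}\lesssim\tau^{-1},\qquad\|\dot h_a\|_{L^l(P_{a'})}\lesssim\tau^{-2}.$$

*Proof.* With $s=a+\tau Z$, differentiation gives
$$\tau h_a=\mathbb E[Z|g],\qquad\tau^2\dot h_a=\operatorname{Var}(Z|g)-1.$$
Conditional Jensen gives the first three claims, and it bounds all moments under $P_a$.

Jensen's inequality on $A$ gives $\exp(\tau^2\mathbb E[h_a^2|A]/4)\le\sqrt2/P_a(A)$. The next claim follows because $\delta\log(e/\delta)$ increases on $(0,1]$.

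Finally, $p_{a'}/p_a$ is a conditional expectation of a Gaussian likelihood ratio. Its second moment under $P_a$ is at most $e^{(a-a')^2/\tau^2}\le e^4$. Cauchy–Schwarz transfers the moment bounds to $P_{a'}$. ∎

**Lemma A.7 (Normal approximation).** *A sum of $n$ i.i.d. centered variables with variance $v$ and third absolute moment $\mu_3$ is within $1$-Wasserstein distance $(4n\mu_3)^{1/3}$ of $\mathcal N(0,nv)$.*

*Proof.* For $v>0$, the mean central limit theorem (Goldstein, 2010) bounds this distance by $\mu_3/v$. The distance is also at most $2\sqrt{nv}$. Take the geometric mean of the two bounds with weights $1/3$ and $2/3$. The case $v=0$ is trivial. ∎

**Lemma A.8 (Separation of shifted peaks).** *Let $\gamma$ be below a small absolute constant. Put $\Lambda=\log(1/\gamma)$ and $\ell=\log(1+\varphi_\gamma)$. For $a_1,\dots,a_4\in\mathbb R/\mathbb Z$, let*
$$\Delta(z)=\ell(z-a_1)+\ell(z-a_2)-\ell(z-a_3)-\ell(z-a_4),$$
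*and let $\chi_0$ be the distance from $a_1+a_2-a_3-a_4$ to $\mathbb Z$. Then*
$$\int_0^1\min(\Delta^2,1)\,dz\gtrsim\min\big(\Lambda^{3/2}\chi_0^2/\gamma,\ \gamma^2\big).$$

*Proof.* Since $|\ell'|\le|\varphi_\gamma'|\lesssim\gamma^{-2}$, the integral is $\gtrsim\gamma^2$ whenever $\sup|\Delta|\ge1$. Otherwise it equals $\|\Delta\|_2^2$, which we bound by Parseval's identity.

Let $\omega=\gamma\sqrt\Lambda$, and take $\gamma$ small enough that $\Lambda\ge4$ and $\omega\le1/24$. For $|z|\le\omega$, we have $\ell(z)\ge\Lambda/2-1\ge\Lambda/4$. Also
$$\int_{2\omega<|z|\le1/2}\ell\le\Pr\big(|Z|>2\sqrt\Lambda\big)\le\gamma^2.$$
Put $k_0=\lfloor1/(24\omega)\rfloor$. For $1\le k\le2k_0$, we have $\cos(2\pi kz)\ge1/2$ on $|z|\le2\omega$. Since $\ell$ is even and nonnegative,
$$\widehat\ell(k)\ge\omega\Lambda/4-\gamma^2\ge\omega\Lambda/8.$$

Write $z_j=e^{-2\pi ia_j}$ and $D_k=z_1^k+z_2^k-z_3^k-z_4^k$, so that $\widehat\Delta(k)=\widehat\ell(k)D_k$. Apply the identity $2xy=(x+y)^2-(x^2+y^2)$ to $(z_1^k,z_2^k)$ and to $(z_3^k,z_4^k)$, and subtract. This gives
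$$4|\sin(\pi k\chi_0)|=2\big|(z_1z_2)^k-(z_3z_4)^k\big|\le4|D_k|+|D_{2k}|.$$
Therefore
$$\|\Delta\|_2^2\gtrsim(\omega\Lambda)^2\sum_{k=1}^{2k_0}|D_k|^2\gtrsim(\omega\Lambda)^2\sum_{k=1}^{k_0}\sin^2(\pi k\chi_0).$$

If $\chi_0\le1/(2k_0)$, the last sum is $\gtrsim k_0^3\chi_0^2$. Then $\|\Delta\|_2^2\gtrsim\Lambda^2\chi_0^2/\omega=\Lambda^{3/2}\chi_0^2/\gamma$.

Otherwise, $k=\lfloor1/(2\chi_0)\rfloor$ lies in $[1,k_0]$ and satisfies $k\chi_0\in[1/4,1/2]$. The sum is then at least $1/2$, so $\|\Delta\|_2^2\gtrsim(\omega\Lambda)^2\ge\gamma^2$. ∎
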